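# Hub Covering Polytopes and Stable Set Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamacher and Meyer proved that the polytope of a feasible single allocation hub covering problem with metric costs, $n$ nodes and $q$ valid allocations has dimension $q-n$. We show that it is affinely isomorphic to the stable set polytope of a graph on $q-n$ vertices, and we prove a sharp converse. For a fixed discount factor $\alpha$ and a fixed ratio $\rho\ge\alpha$ of cover radius to largest cost, every stable set polytope arises in this way if and only if $\rho<\alpha(2+\alpha)/(1+\alpha)$. On tree networks, we compute the dimension in polynomial time under any bound on the number of hubs, and we describe the projection onto the hub variables with $O(nq)$ variables and constraints. On networks of treewidth two with junctions, and for any fixed rational $\alpha\in(0,1]$, the first task is NP-hard and no description of polynomial size exists in general.

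*Key words:* hub location, hub covering, stable set polytope, dimension, facets, extended formulations

## 1 Introduction

In a hub-and-spoke system, a shipment travels from its origin to a hub, possibly on to a second hub, and then to its destination. Travel between hubs is discounted by a factor $\alpha$. Under single allocation, every node sends and receives all its traffic through one hub. The *hub covering problem* (HCoP) asks for the fewest hubs such that no route is longer than a cover radius $\beta$. Prescribing the number $p$ of hubs and minimizing $\beta$ gives the *uncapacitated single allocation $p$-hub center problem* (USApHCP).

In 1994, Campbell [6] gave integer programs for both problems. Better formulations of HCoP were developed by Kara and Tansel [18], Wagner [21] and Ernst et al. [11]. Hardness results can be found in Ernst et al. [10] and, for models with a separate set of candidate hubs, in Jaehn and Jost [16]. In 2007, Campbell, Lowe and Zhang [5] identified polynomial cases of the center problem in which the hubs are already given, and Jütte et al. [17] studied facets of the radius formulation of USApHCP.

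The closest earlier work is that of Hamacher and Meyer [14]. Their main theorem states that the integer polytope $\mathcal P$ of Wagner's formulation has dimension $q-n$, where $n$ is the number of nodes and $q$ the number of variables. They also give conditions under which the constraints of the model define facets. We know of no later strengthening of these results.

In this paper we strengthen their theorem in two ways, keeping its assumptions of metric costs and feasibility.

First, we determine the polytope itself. It is the stable set polytope of a conflict graph with $q-n$ vertices, which gives the exact dimension of every face examined in [14]. This step adapts a substitution known from facility location [2,8]. Our main result is the converse. Fix $\alpha$ and the ratio $\rho\ge\alpha$ of $\beta$ to the largest cost. Then the hub covering polytopes are, up to affine isomorphism, *all* stable set polytopes if and only if
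$$\rho<\frac{\alpha(2+\alpha)}{1+\alpha}.$$

Second, we study the dimension when at most $p$ hubs may be opened. The theorem of [14] is the case $p=n$. We give bounds for all metrics and show that deciding whether the dimension is still $q-n$ is NP-complete. On tree networks we compute the dimension for every $p$ in polynomial time. We also obtain an exact linear program for hub selection on trees, so that HCoP and USApHCP are polynomially solvable there. For $\alpha>0$ these results stop at treewidth one, if networks may contain junctions without demand.

Section 2 contains the model and its stable set form. The polyhedral results for general metrics are proved in Section 3. Section 4 treats trees and networks of treewidth two, and Section 5 lists open questions.

## 2 Model formulations

Let $V=\{1,\dots,n\}$ with $n\ge2$. The costs $c_{ij}$ form a metric on $V$, and $\alpha\in[0,1]$. We write $e(k)=\max_j c_{kj}$ and $D=\max_k e(k)$. For pairs $a=(i,k)$ and $b=(j,m)$, let
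$$d(a,b)=c_{ik}+\alpha c_{km}+c_{jm}.$$

An *allocation* is a map $\sigma:V\to V$ with $\sigma(\sigma(i))=\sigma(i)$ for all $i$. Its fixed points are the *hubs*, the other nodes are *spokes*, and it *uses* the pairs $(i,\sigma(i))$. It is a *solution* if $d(a,b)\le\beta$ for all used pairs $a,b$, including $a=b$.

A solution exists if and only if $\beta\ge\alpha D$ [14, Proposition 1]. We assume this inequality throughout. In statements about running times, all data are rational.

### 2.1 Wagner's formulation

Wagner [21] introduces a binary variable $x_{ik}$ for each element of the set of *valid allocations*
$$VA=\{(i,k):\ 2c_{ik}\le\beta,\ \ c_{ik}+\alpha e(k)\le\beta\}.$$
This set contains all pairs $(k,k)$, and we put $q=|VA|$. Two valid pairs $(i,k)$ and $(j,m)$ with $i\ne j$, $k\ne j$ and $m\ne i$ are *incompatible* if their $d$-value exceeds $\beta$. The model minimizes $\sum_k x_{kk}$ subject to

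$$\sum_{k:(i,k)\in VA}x_{ik}=1\qquad \forall\, i\in V \tag{1}$$

$$x_{ik}\le x_{kk}\qquad \forall\,(i,k)\in VA \tag{2}$$

$$x_{ik}+x_{jm}\le1\qquad \forall\ \text{incompatible } (i,k),(j,m). \tag{3}$$

The version called HCoP-W2 in [14] has the same integer points. It merges constraints (3) into inequalities

$$x_{ik}+\sum_{m\in M}x_{jm}\le 1, \tag{4}$$

where every $(j,m)$ with $m\in M$ is incompatible with $(i,k)$.

### 2.2 Stable set formulation

Let $A=\{(i,k)\in VA: i\ne k\}$, so that $|A|=q-n$. We call $(i,k)\in A$ an *arc* with *tail* $i$ and *head* $k$. The *conflict graph* $\Gamma$ has vertex set $A$. Distinct arcs $a=(i,k)$ and $b=(j,m)$ are adjacent if
$$i=j\quad\text{or}\quad k=j\quad\text{or}\quad m=i\quad\text{or}\quad d(a,b)>\beta .$$
The first three conditions are those used for the $p$-median polytope by Avella and Sassano [2].

**Proposition 1** *Mapping a solution to the set $S$ of arcs it uses is a bijection onto the stable sets of $\Gamma$. The solution has $n-|S|$ hubs. The incidence vectors of the solutions are the binary points satisfying (1)–(3).*

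**PROOF.** Let $\sigma$ be a solution and $k=\sigma(i)$. Then $2c_{ik}\le\beta$. For every node $j$, with $m=\sigma(j)$, we have
$$c_{ik}+\alpha c_{kj}\le c_{ik}+\alpha c_{km}+c_{mj}\le\beta .$$
Hence $(i,k)\in VA$. The used arcs have distinct tails, no head is a tail, and their $d$-values are at most $\beta$. So they form a stable set.

Conversely, a stable set $S$ defines an allocation in which every node that is not a tail in $S$ is a hub. The bound $d(a,b)\le\beta$ holds for distinct $a,b\in S$ by stability. If $a=b$, or if one of the pairs has the form $(j,j)$, it follows from the definition of $VA$.

In particular, no pair $(j,j)$ occurs in (3). For binary points, (1) determines the variables $x_{kk}$ from the others. Constraints (1) and (2) then exclude exactly the first three kinds of adjacency, and (3) excludes the remaining ones. $\square$

## 3 Polyhedral structure of the HCoP

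Our notation is as follows.

- $\mathcal P\subseteq\mathbb R^{q}$ is the convex hull of all solutions. This is the polytope $\mathcal P_{\text{HCoP-W2}}$ of [14].
- $\mathcal P^p$ is the convex hull of the solutions with at most $p$ hubs.
- $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors $\chi^S$ of the stable sets $S$ of a graph $G$.
- $\delta(k)$ is the set of arcs with tail $k$, and $x(B)=\sum_{a\in B}x_a$.
- For a clique $K$ of $\Gamma$, $W(K)$ is the set of arcs outside $K$ that are adjacent to all of $K$.

**Theorem 2** *Deleting the coordinates $x_{kk}$ is an affine isomorphism from $\mathcal P$ onto $\mathrm{STAB}(\Gamma)$. Moreover:*

*(a) For $B\subseteq A$, the face $\{x\in\mathcal P: x(B)=0\}$ has dimension $q-n-|B|$.*

*(b) For a nonempty clique $K$ of $\Gamma$, the face $\{x\in\mathcal P:x(K)=1\}$ has dimension $q-n-1-|W(K)|$.*

**PROOF.** On the affine space (1), the deletion has the inverse $x_{kk}=1-x(\delta(k))$. The first claim therefore follows from Proposition 1.

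In $\mathrm{STAB}(\Gamma)$, the face in (a) satisfies $x_a=0$ for all $a\in B$. It contains the origin and the unit vectors of all other arcs.

The face in (b) satisfies the independent equations $x(K)=1$ and $x_a=0$ for $a\in W(K)$. It contains $\chi^{\{a\}}$ for each $a\in K$. For each $b\notin K\cup W(K)$, it also contains $\chi^{\{a,b\}}$ for some $a\in K$. These $q-n-|W(K)|$ vectors are linearly independent. $\square$

The case $B=\emptyset$ is Theorem 2 of [14]. Part (b) is the argument behind Padberg's theorem that maximal cliques define facets [19]. Substituting $x_{kk}=1-x(\delta(k))$ now settles every inequality considered in [14]. In the table, $i\neq k$.

| Inequality | Set in Theorem 2 | Facet if and only if |
|---|---|---|
| $x_{ik}\ge0$ | $B=\{(i,k)\}$ | always |
| $x_{kk}\le1$ | $B=\delta(k)$ | $\delta(k)$ has one element |
| $x_{ik}\le1$ | $K=\{(i,k)\}$ | $W(K)=\emptyset$ |
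| $x_{kk}\ge0$ | $K=\delta(k)$ | $K\ne\emptyset$ and $W(K)=\emptyset$ |
| $x_{ik}\le x_{kk}$ | $K=\{(i,k)\}\cup\delta(k)$ | $W(K)=\emptyset$ |
| (3) and (4) | $K=$ arcs in the inequality | $W(K)=\emptyset$ |

The last three rows are exact versions of the sufficient conditions in Propositions 8–11 of [14]. The second and third rows correct Propositions 5 and 6 there, as the following example shows.

**Example 3** *Take a star with $N\ge3$ legs $o-h_v-s_v$ and unit edge lengths. The nodes are the $h_v$ and $s_v$. Then $e(h_v)=3$ and $e(s_v)=4$.*

*For $\alpha=\frac12$ and $\beta=\frac52$, the arcs are the pairs $(s_v,h_v)$, and $\Gamma$ is complete. The inequality $x_{s_vs_v}\le1$ defines a facet, although no other node can be allocated to $s_v$. Setting all arc variables to $\frac12$ satisfies (1)–(4) with objective value $3N/2$, while the optimum is $2N-1$.*

*For $\alpha=1$ and $\beta=4$, the arcs are the same and $\Gamma$ has no edges. So $\mathcal P$ is a cube, and $x_{s_vh_v}\le1$ defines a facet.*

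We next ask which polytopes occur as $\mathcal P$. To rule out a polytope, we need to know that it determines its graph. The next lemma is probably folklore. A related reconstruction is used for perfect graphs by Aprile et al. [1].

**Lemma 4** *If $\mathrm{STAB}(H)$ and $\mathrm{STAB}(G)$ are affinely isomorphic, then $H$ and $G$ are isomorphic.*

**PROOF.** Comparing dimensions shows that both graphs have the same number $N$ of vertices. We use Chvátal's criterion [7]: distinct vertices $\chi^S,\chi^{S'}$ of a stable set polytope are adjacent if and only if $S\triangle S'$ induces a connected subgraph. In particular, the neighbours of the origin are the $N$ unit vectors.

Let $\varphi:\mathrm{STAB}(H)\to\mathrm{STAB}(G)$ be an affine isomorphism, and let $\varphi(0)=\chi^S$. Then $\chi^S$ has exactly $N$ neighbours. Write $\mathrm{Nb}(v)$ for the neighbourhood of $v$ in $G$. The sets
$$S\setminus\{v\}\quad (v\in S),\qquad (S\setminus \mathrm{Nb}(v))\cup\{v\}\quad(v\notin S)$$
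already give $N$ neighbours. If some $s\in S$ had nonadjacent neighbours $u,v$, then $(S\setminus(\mathrm{Nb}(u)\cup \mathrm{Nb}(v)))\cup\{u,v\}$ would give another. Hence $K_s=\{s\}\cup \mathrm{Nb}(s)$ is a clique for every $s\in S$.

Define $\psi(x)_s=1-x(K_s)$ for $s\in S$, and $\psi(x)_v=x_v$ for $v\notin S$. Since $S$ is stable, $\psi$ is an affine involution. It sends a stable set $S'$ to the stable set
$$(S'\setminus S)\cup\{s\in S:K_s\cap S'=\emptyset\}.$$
So $\psi$ is an automorphism of $\mathrm{STAB}(G)$ with $\psi(\chi^S)=0$.

The map $\psi\circ\varphi$ fixes the origin and therefore maps unit vectors to unit vectors. It is thus a bijection of coordinates. Two vertices of a graph are nonadjacent exactly when the sum of their unit vectors lies in its stable set polytope, so this bijection is a graph isomorphism. $\square$

**Theorem 5** *For $\alpha\in[0,1]$ and $\rho\ge\alpha$, the following statements are equivalent.*

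*(i) $\rho<\alpha(2+\alpha)/(1+\alpha)$.*

*(ii) For every $N$, every graph on $N$ vertices is the conflict graph of an instance with discount factor $\alpha$ and $\beta=\rho D$ whose nodes are $2N+2$ points in a Euclidean space.*

*(iii) Every stable set polytope is affinely isomorphic to the polytope $\mathcal P$ of a metric instance with discount factor $\alpha$ and $\beta=\rho D$.*

**PROOF.** Put $\tau=\beta-\alpha D\ge0$. Condition (i) is equivalent to

$$(2+\alpha)\tau<\beta. \tag{5}$$

*(i) ⇒ (ii).* Here $\alpha>0$. We construct an instance with $D=1$, so that $\beta=\rho$ and $\tau=\rho-\alpha$. By (5), we can choose $t$ with
$$\tau<t<\frac{\beta}{2+\alpha},\qquad t\le\tau+\frac\alpha4 .$$
Let $n=2N+2$ and
$$L=\frac{\beta-2t}{\alpha},\qquad R=\frac{\beta-t}{\alpha},\qquad \varepsilon=\min\Big\{1-R,\ \frac{t^2}{16n}\Big\}.$$
Then $0<t<L<R$ and $\frac34\le R<1$. Also $L+\varepsilon\le R$, because $\varepsilon\le t\le t/\alpha=R-L$.

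Given a graph $G$, take two nodes $h_v,s_v$ for each vertex $v$, and two further nodes $w_1,w_2$. For $r=1,2$, set
$$c(s_v,h_v)=t,\qquad c(h_v,w_r)=R,\qquad c(s_v,w_r)=R+\varepsilon,\qquad c(w_1,w_2)=1 .$$
Set $c(h_u,h_v)=L+\varepsilon$ if $uv$ is an edge of $G$. All remaining costs between distinct nodes equal $L$.

We first show that these costs are Euclidean. Let $\nu_i=L^2/2$ for the nodes $h_v,s_v$, and $\nu_i=R^2-L^2/2$ for $w_1,w_2$. Consider the matrix
$$g_{ij}=\tfrac12(\nu_i+\nu_j-c_{ij}^2).$$
If $\varepsilon$ is replaced by $0$, this matrix is block diagonal. The block of $\{h_v,s_v\}$ has eigenvalues $t^2/2$ and $L^2-t^2/2$. The block of $\{w_1,w_2\}$ has eigenvalues $\frac12$ and $2R^2-L^2-\frac12>\frac1{16}$. So all eigenvalues exceed $t^2/16$.

Restoring $\varepsilon$ changes each entry by at most $\varepsilon$, since all costs are at most $1$. This is a perturbation of spectral norm at most $n\varepsilon\le t^2/16$. Hence $(g_{ij})$ is positive definite. It is the Gram matrix of points whose squared distances are $g_{ii}+g_{jj}-2g_{ij}=c_{ij}^2$.

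Now we determine $\Gamma$. We have $e(h_v)=R$, $e(s_v)=R+\varepsilon$ and $e(w_r)=1=D$. Every arc $(i,k)$ therefore has $c_{ik}\le\beta-\alpha R=t$, so its ends are $s_v$ and $h_v$ for some $v$. The pair $(s_v,h_v)$ is valid, since $2t<\beta$ and $t+\alpha R=\beta$. The pair $(h_v,s_v)$ is not, since $t+\alpha(R+\varepsilon)>\beta$. Finally, $2t+\alpha L=\beta$. Hence $(s_u,h_u)$ and $(s_v,h_v)$ are adjacent exactly when $uv$ is an edge of $G$.

*(ii) ⇒ (iii).* This follows from Theorem 2.

*(iii) ⇒ (i).* Suppose that (i) fails. By (5), every instance with these parameters satisfies

$$\beta-2\tau\le\alpha\tau. \tag{6}$$

By Theorem 2 and Lemma 4, it suffices to show that $\Gamma$ cannot be the disjoint union of two paths with three vertices each. Assume that it is.

Call an arc $(i,k)$ *one-way* if $(k,i)\notin A$. The other arcs come in adjacent pairs $(i,k),(k,i)$. Both components have odd order, so both contain a one-way arc. For a one-way arc $(i,k)$ we have $2c_{ik}\le\beta$, so its reverse can only fail through $c_{ik}+\alpha e(i)>\beta$. Thus

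$$\tau<c_{ik}\le\beta/2. \tag{7}$$

Let $(i,k)$ and $(j,m)$ be one-way arcs in different components. They are nonadjacent, so (6) and (7) give
$$\alpha c_{km}\le\beta-c_{ik}-c_{jm}<\beta-2\tau\le\alpha\tau .$$
This forces $\alpha>0$ and $c_{km}<\tau<\beta/2$. If $k\neq m$, then $(k,m)$ and $(m,k)$ are both arcs. In that case
$$(i,k),\ (k,m),\ (m,k),\ (j,m)$$
is a walk in $\Gamma$ between the two components, which is impossible. It follows that all one-way arcs have the same head $k$.

Choose one-way arcs $a=(i,k)$ and $b=(j,k)$ in different components, with $c_{ik}\le c_{jk}$. Let $a'$ be a neighbour of $a$. It is distinct from $b$ and not adjacent to $b$. Hence its tail is not $k$, and $d(a,a')\le d(b,a')\le\beta$. The only remaining reason for its adjacency to $a$ is that $a'=(i,u)$ or $a'=(u,i)$ for some $u\notin\{i,k\}$.

In both cases the head of $a'$ is not $k$, so $a'$ is not one-way. Therefore $(i,u)$ and $(u,i)$ are both arcs. They form a triangle with $a$, a contradiction. $\square$

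In the range (i), Theorem 2 is thus a complete characterization of the hub covering polytopes up to affine isomorphism. Outside this range, the same six-dimensional polytope is always missing, however many nodes are used. The threshold equals $3/2$ for $\alpha=1$, and $33/28$ for $\alpha=3/4$.

Each step of the binary search in [14] decides whether $\mathcal P^p$ is empty. It is therefore natural to ask for the dimension of $\mathcal P^p$. Let $u_p$ be the number of arcs that are used by some solution with at most $p$ hubs.

**Proposition 6** *(a) If $\mathcal P^p\ne\emptyset$, then $u_{p-1}\le\dim\mathcal P^p\le u_p$. For $p=n$, both bounds equal $q-n$.*

*(b) Fix rational $\alpha$ and $\rho$ with $\alpha\le\rho<\alpha(2+\alpha)/(1+\alpha)$. Given $p$ and an instance with $\beta=\rho D$, it is NP-complete to decide whether $\dim\mathcal P^p=q-n$.*

**PROOF.** We work in $\mathrm{STAB}(\Gamma)$.

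(a) Only $u_p$ coordinates can be nonzero on $\mathcal P^p$. If a solution with at most $p-1$ hubs uses an arc $a$, then deleting $a$ gives a solution with at most $p$ hubs. The difference of the two is the unit vector of $a$. Finally, each single arc is a stable set, so $u_{n-1}=u_n=q-n$.

(b) A list of $q-n+1$ affinely independent solutions with at most $p$ hubs is a certificate. For hardness, let $G$ be a graph on $N$ vertices. Form $G'$ on $V(G)\times\{1,2,3\}$ by joining $(u,r)$ and $(v,r')$ if $u=v$ and $r\neq r'$, or if $r=r'$ and $uv$ is an edge. Stable sets of $G'$ have at most $N$ elements, and those with $N$ elements are the 3-colourings of $G$.

The costs in the proof of Theorem 5, with a fixed rational $t$, give an instance with $\Gamma\cong G'$ in polynomial time. Let $p=n-N+1$. If $G$ is 3-colourable, permuting colours puts every vertex of $G'$ in a stable set of size $N$. Then $u_{p-1}=q-n$, and (a) gives dimension $q-n$. Otherwise, every solution with at most $p$ hubs satisfies $x(A)=N-1$, and the dimension is smaller. $\square$

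## 4 Exact methods for tree networks and their limits

A *network* for an instance is a connected graph with positive edge lengths whose vertex set contains $V$, and in which $c_{ij}$ is the shortest path distance. Vertices outside $V$ are *junctions*. They have no demand and cannot be hubs.

Let $\mathcal Y$ be the projection of $\mathcal P$ onto the variables $y_k=x_{kk}$. It is the convex hull of the feasible hub sets. HCoP with arbitrary opening costs is linear optimization over $\mathcal Y$.

### 4.1 Linear description and binary search algorithm

Let the network be a tree $T$. We extend the distance $c$ to all points of $T$, including interior points of edges. For a point $z$, put
$$A_z=\{(i,k)\in V\times V:\ c_{ik}+\alpha\, c(k,z)\le\beta/2\}.$$
The next lemma replaces all pairwise conflicts by the choice of one point. Controlling a diameter through a central point is a classical idea; see Hassin and Tamir [15].

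**Lemma 7** *For a tree network, one can compute in polynomial time a set $Z$ of at most $q$ points with the following properties.*

*(a) For $z\in Z$, the set $A_z$ contains all pairs $(k,k)$.*

*(b) An allocation is a solution if and only if, for some $z\in Z$, it uses only pairs in $A_z$.*

**PROOF.** For any $z$ and any $a,b\in A_z$, the triangle inequality gives $d(a,b)\le\beta$. This proves sufficiency in (b). If $\alpha=0$, any single point can serve as $Z$.

Let $\alpha>0$, and root $T$ anywhere. For $(i,k)\in VA$, let $B_{ik}$ be the ball in $T$ with center $k$ and radius $(\beta/2-c_{ik})/\alpha$. Thus $z\in B_{ik}$ means $(i,k)\in A_z$. Call the point of a ball closest to the root its *top*. Let $Z$ be the set of tops that satisfy (a).

Consider a solution $\sigma$. For used pairs $(i,k)$ and $(j,m)$, the two radii add up to at least $c_{km}$, so the balls meet. Among the balls of the used pairs, choose one whose top $z$ is farthest from the root. Any other of these balls meets it in some point $z'$. Both tops lie on the path from $z'$ to the root, and $z$ is reached no later than the other top. Hence $z$ lies in the other ball too.

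So all used pairs lie in $A_z$. For each $i$ we also have
$$\alpha c(i,z)\le c_{i\sigma(i)}+\alpha c(\sigma(i),z)\le\beta/2 .$$
Therefore $z\in Z$. $\square$

**Theorem 8** *For a tree network, $\mathcal Y$ consists exactly of the vectors $y=\sum_{z\in Z}y^z$ for which the vectors $y^z\in\mathbb R^n$ and suitable numbers $\lambda_z$ satisfy*

$$\sum_{z\in Z}\lambda_z=1 \tag{8}$$

$$\sum_{k:(i,k)\in A_z}y^z_k\ge\lambda_z\qquad\forall\, i\in V,\ z\in Z \tag{9}$$

$$0\le y^z_k\le\lambda_z\qquad\forall\,k\in V,\ z\in Z. \tag{10}$$

*This system has $O(nq)$ variables and constraints.*

**PROOF.** Let $M_z$ be the $n\times n$ binary matrix whose ones are at the positions in $A_z$, and let
$$\mathcal Y_z=\{y\in[0,1]^n: M_zy\ge\mathbf 1\}.$$
By Lemma 7, the incidence vectors of the feasible hub sets are the integer points of $\bigcup_{z\in Z}\mathcal Y_z$. Here part (a) ensures that hubs can be allocated to themselves. System (8)–(10) is Balas' description [3] of the convex hull of this union: it says that $y^z\in\lambda_z\mathcal Y_z$ with $\lambda\geq0$. It remains to show that each $\mathcal Y_z$ is integral.

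A binary matrix $M$ is *balanced* if it has no square submatrix of odd order with exactly two ones in every row and column. In that case $\{y\in[0,1]^n:My\ge\mathbf 1\}$ has only integral vertices [13]. We show that $M_z$ is balanced. This is a variant of Tamir's result on balls in a tree [20].

Let $r(i)=c(i,z)$, and let $\gamma(i,k)$ be the length of the common part of the paths from $z$ to $i$ and to $k$. Then $\gamma(i,k)\ge\min\{\gamma(i,j),\gamma(j,k)\}$ for all $i,j,k$. Since $c_{ik}=r(i)+r(k)-2\gamma(i,k)$, we have

$$(i,k)\in A_z\iff 2\gamma(i,k)\ge r(i)+(1+\alpha)r(k)-\beta/2. \tag{11}$$

If $M_z$ is not balanced, it contains the incidence matrix of a cycle of length at least three. In this submatrix, choose a column $k$ with largest $r(k)$. Let its ones be in rows $i$ and $j$, where $r(i)\ge r(j)$. Let $m$ be the other column with a one in row $i$. As the cycle has length at least three, $(j,m)\notin A_z$.

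By (11), each of $2\gamma(j,k)$, $2\gamma(i,k)$ and $2\gamma(i,m)$ is at least $r(j)+(1+\alpha)r(m)-\beta/2$. The same then holds for $2\gamma(j,m)$. Hence $(j,m)\in A_z$, a contradiction. $\square$

Example 3 shows that the relaxation of HCoP-W2 is not exact on trees. Using Theorem 8 in its place turns the binary search of [14] into an exact polynomial algorithm.

**Algorithm BS(Tree)**

**Input:** A tree network, a discount factor $\alpha$ and a number $p\in\{1,\dots,n\}$.

**Output:** An optimal solution of USApHCP.

**Steps:**

1. Sort those values $d(a,b)$, with $a,b\in V\times V$, that are at least $\alpha D$.
2. To test a value $\beta$, compute $Z$ and find a vertex of each $\mathcal Y_z$ minimizing $\sum_k y_k$. Accept $\beta$ if some minimum is at most $p$.
3. Find the least accepted value by binary search, together with a corresponding point $z$ and hub set.
4. Enlarge the hub set to $p$ nodes. Allocate every spoke $i$ to a hub $k$ with $(i,k)\in A_z$.

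The optimal value of USApHCP occurs in the list of Step 1. Adding hubs preserves $M_zy\ge\mathbf 1$, so the algorithm is correct. It solves $O(n^2\log n)$ linear programs with $n$ variables each.

### 4.2 Dimension for a bounded number of hubs

In contrast to Proposition 6(b), the dimension of $\mathcal P^p$ can be found efficiently on trees. The proof reduces the question to partitions of a tree into subtrees, a structure studied by Bárány, Edmonds and Wolsey [4].

**Theorem 9** *For a tree network and any $p\in\{1,\dots,n\}$, the affine hull of $\mathcal P^p$, and hence its dimension, can be computed in polynomial time.*

**PROOF.** For $z\in Z$, a *$z$-solution* is an allocation with at most $p$ hubs that uses only pairs in $A_z$. By Lemma 7, the $z$-solutions for all $z\in Z$ together are the vertices of $\mathcal P^p$.

Consider labellings $\ell$ of all vertices of $T$ by elements of $V$. Call $\ell$ *connected* if, whenever $\ell(v)\ne v$, the next vertex on the path from $v$ to $\ell(v)$ has the same label as $v$. Then $\ell(\ell(v))=\ell(v)$, so $\ell$ restricts to an allocation on $V$. Let $\mathcal C$ be the set of all $z$-solutions, $z\in Z$, that arise in this way.

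*Step 1. For every $z$-solution there is a $z$-solution in $\mathcal C$ with the same hubs.*

Label each vertex $v$ with the hub $k$ that lexicographically minimizes
$$\kappa_v(k)=\big(c(v,k)+\alpha c(k,z),\ \ c(v,k),\ \ k\big).$$
By the triangle inequality and $\alpha\le1$, every hub is labelled with itself. Minimality of the first component gives $(i,\ell(i))\in A_z$ for all $i\in V$.

Let $u$ lie on the path from $v$ to $k=\ell(v)$, and put $\Delta=(c(v,u),c(v,u),0)$. If some hub $m$ had $\kappa_u(m)<\kappa_u(k)$, then
$$\kappa_v(m)\le\kappa_u(m)+\Delta<\kappa_u(k)+\Delta=\kappa_v(k),$$
contrary to the choice of $k$. So $\ell(u)=k$, and $\ell$ is connected.

*Step 2. For fixed $z$, any linear function can be optimized in polynomial time over the $z$-solutions in $\mathcal C$, even if some nodes are prescribed to be hubs or spokes.*

Connectedness is a condition on single edges $uv$ of $T$: either $\ell(u)=\ell(v)$, or $\ell(u)$ lies on the side of $u$ and $\ell(v)$ on the side of $v$. Membership in $A_z$ and the prescriptions restrict single labels. The objective and the number of hubs are sums over vertices. We can therefore use dynamic programming on the rooted tree, merging children one at a time. The state of a subtree is the label of its root together with the number of hubs it contains, so there are $O(n^2)$ states.

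*Step 3. The affine hull is generated by $\mathcal C$ and by single reallocations.*

Let $\mathcal E$ consist of the vectors $\chi^{\{(i,k)\}}-\chi^{\{(i,m)\}}$ with the following property: for some $z\in Z$, both pairs lie in $A_z$, and some $z$-solution has $i$ as a spoke and $k,m$ as hubs. By Steps 1 and 2, $\mathcal E$ can be computed in polynomial time.

Each vector of $\mathcal E$ is the difference of two $z$-solutions. Conversely, a $z$-solution differs from the solution given by Step 1 only in the allocation of spokes, and hence by a sum of vectors of $\mathcal E$. Therefore
$$\operatorname{aff}\mathcal P^p=\operatorname{aff}\mathcal C+\operatorname{span}\mathcal E .$$

It remains to find $\operatorname{aff}\mathcal C$, for which we use the standard oracle method (see [9]). Step 2 either shows that $\mathcal C$ is empty or provides a first point. Given affinely independent points of $\mathcal C$, compute equations for their affine hull by Gaussian elimination. Minimize and maximize each left-hand side over $\mathcal C$. If an optimizer violates an equation, add it and repeat. Otherwise the hull is $\operatorname{aff}\mathcal C$. At most $q$ points are added, and the equations have polynomial size because the points are binary. $\square$

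### 4.3 Networks of treewidth two

Theorems 8 and 9 do not extend to treewidth two, the latter unless P = NP. An *extended formulation* of a polytope is a linear system whose solution set projects onto it.

**Theorem 10** *Fix a rational $\alpha\in(0,1]$, and consider networks of treewidth at most two, with junctions allowed.*

*(a) It is NP-hard to decide whether $\mathcal P^p$ is nonempty. Hence HCoP, USApHCP and computing $\dim\mathcal P^p$ are NP-hard.*

*(b) There is an infinite family of instances for which every extended formulation of $\mathcal Y$ has $2^{\Omega(n^{1/4})}$ inequalities.*

**PROOF.** Take a formula in conjunctive normal form with variables $\xi_1,\dots,\xi_N$, in which no clause repeats a literal. Put
$$\varepsilon=\frac1{10N},\qquad \eta=2+\alpha,\qquad \beta=2\eta+\alpha(6-\varepsilon).$$
Give the literal $\xi_r$ the position $r\varepsilon$, and its negation the position $-r\varepsilon$.

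The network has two junctions $o^-$ and $o^+$. For each clause $C$, join them by a separate path of length $6$, with coordinates running from $-3$ at $o^-$ to $3$ at $o^+$. All vertices on these paths are junctions. The nodes are attached as follows.

- A *clause node* $C$ is joined to coordinate $0$ of its path by an edge of length $1$.
- For each literal of $C$, with position $\pi$, a *literal node* $h$ is joined to coordinate $\pi$ by an edge of length $1-|\pi|/(1+\alpha)$. A further node $s_h$ is joined to $h$ by an edge of length $1$.
- One node $w$ is joined to $o^-$ by an edge of length $\omega>0$, where $\alpha(3+\omega)=\beta-\eta-\frac14$.

Parallel paths with pendant trees have treewidth at most two.

For $k\ne w$, let $\mu_k$ be the distance from $k$ to its path, and $\pi_k$ the coordinate at which it is attached. Then $\mu_k\ge0.9$ and $|\pi_k|\le0.1$. For $a=(i,k)$, put $f(a)=c_{ik}+\alpha\mu_k$. If $b=(j,m)$ and the nodes $k,m$ belong to different paths, then

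$$d(a,b)=f(a)+f(b)+\alpha\,(6-|\pi_k+\pi_m|). \tag{12}$$

If $k$ and $m$ belong to the same path, then

$$d(a,b)\le f(a)+f(b)+0.2\,\alpha. \tag{13}$$

Finally,

$$d(a,(w,w))=f(a)+\alpha\pi_k+\beta-\eta-\tfrac14. \tag{14}$$

If $h$ is a literal node of $C$, then $f(C,h)=1+|\pi_h|+(1+\alpha)\mu_h=\eta$. By (12), two such pairs from different clauses have $d$-value above $\beta$ exactly when their literals are complementary.

*Every solution gives a satisfiable set of clauses.* For $i\ne w$ we have
$$c_{iw}\ge 3.8+\omega>\beta-\eta>\beta/2 .$$
So $w$ is a hub without spokes. By (14), every other used pair has $f$-value at most $\eta+0.35$. This excludes the following pairs:

- pairs of nodes from different paths, whose cost exceeds $7$;
- pairs $(s_h,k)$ within one path with $k\notin\{h,s_h\}$, since $f(s_h,k)\ge1.9+0.9(1+\alpha)\ge\eta+0.7$;
- pairs $(C,s_h)$ within one path, since $f(C,s_h)=\eta+1+\alpha$.

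Hence each set $\{h,s_h\}$ contains a hub, and each clause node is a hub or is allocated to one of its own literal nodes. The literals chosen in this way include no complementary pair. So the clauses whose nodes are spokes can be satisfied simultaneously.

*Every satisfiable set of clauses gives a solution.* Let $\mathcal S$ be such a set, and fix a satisfying assignment. Open $w$, all literal nodes and all clause nodes outside $\mathcal S$. Allocate each $s_h$ to $h$, and each $C\in\mathcal S$ to the node of one of its true literals.

The pairs $(C,h)$ have $f$-value $\eta$. All other used pairs apart from $(w,w)$ have $f$-value at most $1+\alpha=\eta-1$. Since $\alpha\varepsilon\le1$, formulas (12)–(14) show that this allocation is a solution. Taking $\mathcal S=\emptyset$ also shows that the instance is feasible, so $\beta\ge\alpha D$.

(a) Let $p$ be one more than the number of literal nodes. By the above, a solution with at most $p$ hubs exists if and only if the whole formula is satisfiable.

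(b) Given a graph $G$ on $N$ vertices, take a clause $(\xi_v)$ for each vertex $v$ and a clause $(\neg\xi_u\vee\neg\xi_v)$ for each edge $uv$. A set of vertex clauses can be satisfied together with all edge clauses exactly when its vertices form a stable set. Consider the face of $\mathcal Y$ on which $y_C=0$ for all edge clauses $C$. The map $y\mapsto(1-y_{(\xi_v)})_{v}$ sends this face onto $\mathrm{STAB}(G)$.

An extended formulation of $\mathcal Y$ therefore gives one of $\mathrm{STAB}(G)$ with no more inequalities. Fiorini et al. [12] constructed $N$-vertex graphs for which every extended formulation of $\mathrm{STAB}(G)$ has $2^{\Omega(\sqrt N)}$ inequalities. Since $n=O(N^2)$, the claim follows. $\square$

## 5 Conclusion and Outlook

The dimension $q-n$ found by Hamacher and Meyer is the number of vertices of a conflict graph, and this graph determines the whole hub covering polytope. For $\alpha\le\beta/D<\alpha(2+\alpha)/(1+\alpha)$ every graph occurs, and the upper limit is sharp. On tree networks, the dimension can be computed under any bound on the number of hubs, and hub selection has an exact compact linear formulation. For $\alpha>0$, treewidth two with junctions already makes the first task NP-hard and the second impossible.

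Several questions remain open. We have not characterized the graphs that occur at or above the threshold. The Euclidean instances of Theorem 5 have unbounded dimension, so the polytopes arising from points in the plane are still to be described. Outerplanar networks are covered neither by Theorem 8 nor by the construction in Theorem 10. Finally, we have not tested formulation (8)–(10) numerically.
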